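\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf THE SMALLEST INTERSECTING BALL PROBLEM:\\
EXISTENCE AND UNIQUENESS FROM THE PARALLELOGRAM LAW}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Consider finitely many closed strictly convex
sets in a Hilbert space and a closed convex set of permitted centers.
Mordukhovich, Nam and Villalobos proved that if one of these sets is bounded
and no point lies in all of them, then exactly one permitted ball of least
radius meets every strictly convex set. We give a short proof in which
existence and uniqueness each follow from one application of the parallelogram
law. It uses neither weak compactness nor strict convexity of the squared cost
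function. Short proofs of their companion theorems are included.

\medskip\noindent{\bf Key words.} smallest intersecting ball, smallest
enclosing ball, strictly convex set, parallelogram law}

\section{Introduction and Problem Formulation}

Fix a real normed space $X$ and a closed bounded convex set $F\subset X$ with
$0\in\operatorname{int}F$. We call $x+tF$ the \emph{ball} with center $x$ and
radius $t\ge0$. The data are a \emph{constraint set} $\Omega$ and \emph{target
sets} $\Omega_1,\dots,\Omega_n$, all nonempty and closed. Among the balls
centered in $\Omega$, the \emph{smallest enclosing ball problem} seeks one of
least radius that contains every target, and the \emph{smallest intersecting
ball problem} seeks one of least radius that meets every target. Both extend
Sylvester's question \cite{syl} about finitely many points in the plane.

When $X$ is a Hilbert space and $F$ is its closed unit ball, the second problem
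is modeled by
\begin{equation}\label{SIB}
\text{minimize } T(x):=\max_{1\le i\le n}d(x;\Omega_i)
\quad\text{subject to } x\in\Omega,
\end{equation}
where $d(x;Q):=\inf_{q\in Q}\|x-q\|$. The \emph{nearest point theorem}
\cite[Theorem 5.2]{bre} says that this infimum is attained if $Q$ is nonempty,
closed and convex. For convex targets, therefore, $x+tF$ meets all of them
exactly when $T(x)\le t$, and the solutions of \eqref{SIB} are the centers of
the smallest intersecting balls.

A set is \emph{strictly convex} if the open segment between any two distinct
points of it lies in its interior. Singletons are strictly convex. The main
theorem of Mordukhovich, Nam and Villalobos \cite[Theorem 3.4]{mnv}, restated
as Theorem~\ref{main} below, says that \eqref{SIB} has exactly one solution for
strictly convex targets, under convexity, boundedness and empty intersection
hypotheses. The unconstrained case of ball targets was treated earlier in
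\cite{nas}.

The proof in \cite{mnv} obtains a solution as a weak limit. It then shows that
$T^2$ is strictly convex on $\Omega$ by examining the equality cases in a chain
of estimates. An, Giles, Nam and Rector \cite[Theorem 3.2]{agnr} prove
uniqueness in the same way for generalized distances in finite dimensions. Nam
and Hoang \cite[Theorem 3.5]{nh} allow any strictly convex $F$. They too prove
that the squared cost is strictly convex, using three auxiliary results: a
criterion for the square of a convex function to be strictly convex, the
nonconstancy of the distance to a target along segments outside it, and an
induction that finds a subsegment on which a single target realizes the maximum
\cite[Lemma 3.1, Proposition 3.3, Lemma 3.4]{nh}.

We dispense with these steps and with the weak topology. Besides the nearest
point theorem, our one tool is the parallelogram law in the form
\begin{equation}\label{par}
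\|(x-u)-(y-v)\|^2=2\|x-u\|^2+2\|y-v\|^2
-4\Big\|\frac{x+y}{2}-\frac{u+v}{2}\Big\|^2 .
\end{equation}
Uniqueness becomes a single inequality, involving one midpoint and one target.
Two ideas are borrowed. Averaging two nearest points, and noting that an
interior point of a target cannot be nearest to an outside point, comes from
\cite{mnv}; the closest versions are in \cite[Propositions 3.3 and 3.12]{nh}.
Choosing points of least norm in nested convex sets is a classical device; see,
e.g., \cite{ng}. The theorems below are known, and the contribution is the
shorter route to them.

Section 2 treats enclosing balls, so that all four theorems of \cite{mnv} are
covered. Section 3 opens with the main proof, which uses no other result of
this paper.

\section{The Smallest Enclosing Ball Problem}

The following assumption is in force in this section only:

\emph{The union $Q:=\Omega_1\cup\dots\cup\Omega_n$ of the targets is bounded.}

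\medskip\noindent
The sets $tF$ increase with $t$, and
\begin{equation}\label{cap}
\bigcap_{t>r}tF=rF\qquad(r\ge0).
\end{equation}
This follows from the closedness of $F$ if $r>0$, and from its boundedness if
$r=0$. Hence the infimum $C(x):=\inf\{t\ge0: Q\subset x+tF\}$ is attained, and
the centers of the smallest enclosing balls are the minimizers of $C$ on
$\Omega$.

For the statements about reflexive spaces we use two standard facts: closed
convex sets are weakly closed, and bounded weakly closed subsets of a reflexive
Banach space are weakly compact \cite[Theorems 3.7 and 3.17]{bre}. The next two
results contain \cite[Theorems 2.4 and 2.6]{mnv}. Their proofs are the
classical arguments for Chebyshev centers.

\begin{Theorem}\label{enc}
A smallest enclosing ball exists if $\Omega$ is compact, or if $X$ is a
reflexive Banach space and $\Omega$ is weakly closed.
\end{Theorem}
\begin{proof}
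Put $r:=\inf_\Omega C$. For $t>r$ the sets
$\Omega\cap\bigcap_{q\in Q}(q-tF)$ are nonempty and nested. They are compact in
the first case and weakly compact in the second, so they share a point
$\bar x$. By \eqref{cap}, $Q\subset\bar x+rF$.
\end{proof}

\begin{Theorem}
If $X$ is a Hilbert space, $F$ is its closed unit ball, and $\Omega$ is convex,
then there is exactly one smallest enclosing ball.
\end{Theorem}
\begin{proof}
Theorem~\ref{enc} provides such a ball, of radius $r$, say. If $x$ and $y$ are
optimal centers, then \eqref{par} with $u=v=q$ gives
\[
\Big\|\frac{x+y}{2}-q\Big\|^2\le r^2-\frac14\|x-y\|^2
\quad\text{for all } q\in Q .
\]
Since $(x+y)/2\in\Omega$ and $r$ is minimal, $x=y$.
\end{proof}

\section{The Smallest Intersecting Ball Problem}

We return to the general setting:

\emph{The sets $\Omega,\Omega_1,\dots,\Omega_n$ are nonempty and closed, and
may be unbounded.}

\begin{Theorem}\label{main}
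Let $X$ be a Hilbert space with closed unit ball $F$. Assume that $\Omega$ is
convex, that each $\Omega_i$ is strictly convex, that one of
$\Omega,\Omega_1,\dots,\Omega_n$ is bounded, and that
\begin{equation}\label{empty}
\Omega\cap\Omega_1\cap\dots\cap\Omega_n=\emptyset .
\end{equation}
Then problem \eqref{SIB} has exactly one solution.
\end{Theorem}

\begin{proof}
Put $r:=\inf_\Omega T$.

\emph{Existence.} The sets $S_k:=\{x\in\Omega: T(x)\le r+1/k\}$, $k\ge1$, are
nonempty and decreasing. They are closed and convex, because the distance to a
convex set is a continuous convex function. The set $S_1$ is bounded, because
its points are within distance $r+1$ of the bounded set in the hypothesis. Let
$x_k$ be the point of $S_k$ nearest to the origin. The norms $\|x_k\|$ are
nondecreasing and bounded, so they converge. For $m\ge k$ we have
$(x_m+x_k)/2\in S_k$, and \eqref{par} with $u=v=0$ gives
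\[
\|x_m-x_k\|^2\le 2\|x_m\|^2-2\|x_k\|^2 .
\]
Thus $(x_k)$ is a Cauchy sequence. Its limit lies in every $S_k$, and so solves
\eqref{SIB}.

\emph{Uniqueness.} Let $x$ and $y$ be solutions, and let $\Omega_i$ be a target
farthest from $z:=(x+y)/2\in\Omega$. Then $d(z;\Omega_i)=T(z)\ge r$, and
$z\notin\Omega_i$ by \eqref{empty}. Let $u,v\in\Omega_i$ be nearest to $x,y$
respectively, so that $\|x-u\|\le r$ and $\|y-v\|\le r$. The segment from $z$
to $w:=(u+v)/2\in\Omega_i$ contains a boundary point $p$ of $\Omega_i$, whence
$\|z-w\|=\|z-p\|+\|p-w\|\ge r+\|p-w\|$. Now \eqref{par} gives
\begin{equation}\label{key}
\|(x-y)-(u-v)\|^2\le 4r^2-4\big(r+\|p-w\|\big)^2 .
\end{equation}
The left side is nonnegative, so $w=p$. The midpoint of $u$ and $v$ is thus a
boundary point of $\Omega_i$, and strict convexity forces $u=v$. Inequality
\eqref{key} now reads $\|x-y\|^2\le0$.
\end{proof}

If the intersection in \eqref{empty} is nonempty, it is itself the solution set
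of \eqref{SIB}. Under the remaining hypotheses, the solution is therefore
unique if and only if this intersection has at most one point, as observed in
\cite{nh}.

The next result is not needed for Theorem~\ref{main}. It shows that the squared
cost can also be avoided when there is no inner product. Part (i) is
\cite[Theorem 3.1]{mnv}, including its finite-dimensional case, where all
closed sets are weakly closed. Part (ii) is due to Nam and Hoang \cite{nh}.

\begin{Theorem}
Let $X$ be a reflexive Banach space, and let $\Omega,\Omega_1,\dots,\Omega_n$
be weakly closed, with one of them bounded.\\[1ex]
{\bf (i)} A smallest intersecting ball exists.\\[1ex]
{\bf (ii)} It is unique if $\Omega$ is convex, $F$ and all $\Omega_i$ are
strictly convex, and \eqref{empty} holds.
\end{Theorem}
\begin{proof}
(i) Let $r$ be the infimum of the radii of balls centered in $\Omega$ that meet
all targets. It is finite since $0\in\operatorname{int}F$. For $t>r$ the sets
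\[
\{(x,u_1,\dots,u_n)\in\Omega\times\Omega_1\times\dots\times\Omega_n:\
u_i-x\in tF\text{ for all } i\}
\]
are nonempty, nested and weakly closed in the reflexive space $X^{n+1}$. Each
is bounded, since one coordinate and all the differences $u_i-x$ are bounded.
So they share a point, and by \eqref{cap} this point satisfies $u_i\in x+rF$
for all $i$.

(ii) By (i) and \eqref{empty}, $r>0$. Suppose that $x\ne y$ are optimal
centers, with midpoint $z\in\Omega$. Fix $i$, and take
$u\in\Omega_i\cap(x+rF)$ and $v\in\Omega_i\cap(y+rF)$. Their midpoint
$w\in\Omega_i$ satisfies $w-z\in rF$. If $u\ne v$, then
$w\in\operatorname{int}\Omega_i$, so $z+\theta(w-z)\in\Omega_i$ for all
$\theta<1$ close to $1$. If $u=v$, then $u-x\ne v-y$, so
$w-z\in\operatorname{int}(rF)$, and $w\in z+\theta rF$ for all $\theta<1$ close
to $1$. In both cases $z+\theta rF$ meets $\Omega_i$. There are finitely many
targets, so one $\theta\in(0,1)$ serves for all of them. This contradicts the
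minimality of $r$.
\end{proof}

In the proof of Theorem~\ref{main}, everything up to the conclusion $w=p$ needs
only convex targets. The following example shows that the last step does need
strict convexity, even when all the sets are compact.

\begin{Example}
In the Euclidean plane take $n=1$, $\Omega=[0,1]\times\{0\}$ and
$\Omega_1=[0,1]\times\{1\}$. Every point of $\Omega$ solves \eqref{SIB}, with
$r=1$. For distinct solutions $x,y$ the nearest points are $u=x+(0,1)$ and
$v=y+(0,1)$. Both sides of \eqref{key} vanish, although $u\ne v$.
\end{Example}

\section{Conclusions}

In a Hilbert space, the nearest point theorem and the parallelogram law settle
both existence and uniqueness of the smallest intersecting ball. Applied to the
points of least norm in the sublevel sets of $T$, the law produces a solution.
Applied to two solutions and their nearest points in one target, it shows that
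the solutions coincide.

\end{document}
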